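# Reinforcement Learning from Trajectories that Stay in their Cell

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask what can be learned about a controlled diffusion from the pieces of trajectory that do not leave a small cell. These are the samples used by the Reinforcement Learning (RL) algorithm of Munos and Bourgine. We show that their mean and covariance are biased but satisfy an Einstein relation, uniformly in the duration of the pieces. This gives the true limit of the algorithm, which in general is not the value function. Then we correct the algorithm and determine how many samples any learner needs. For convex cells of size $\delta$ and pieces of duration $\delta$, the threshold is $\delta^{-2}$ in every dimension, unless the cell is a Cartesian product, such as a cube. In that case it is $\exp(\Theta(1/\delta))$. The reason is a rigidity theorem: the first Dirichlet eigenfunction of a convex domain determines the diffusion matrix up to a factor if and only if the domain is not a product.

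## 1 Introduction to RL from confined trajectories

A learner that builds a local model of a dynamical system has to decide which observations belong to which place. A natural rule is to credit a cell with the pieces of trajectory that lie inside it. Here we study what this rule does to a stochastic control problem. The *state* evolves in a bounded open set $O\subset\mathbb R^d$ with $\mathcal C^2$ boundary, under a *control* $u$ from a finite set $U$:

$$dx=f(x,u)\,dt+\sigma(x,u)\,dw .$$

With $T$ the exit time from $O$ and $\gamma=e^{-\beta}\in(0,1)$, the *value function* is

$$V(x)=\sup_{u(\cdot)}E\Big[\int_0^T\gamma^t r(x(t),u(t))\,dt+\gamma^TR(x(T))\Big],$$

where the reinforcements $r$ and $R$ are bounded and Lipschitz. Let $a=\sigma\sigma^\top$ and $A:B=\sum A_{ij}B_{ij}$. Then $V$ is the solution, for $(F,A)=(f,a)$, of the Hamilton-Jacobi-Bellman equation

$$-\beta W+\max_u\big[r+F\cdot\nabla W+\tfrac12A:D^2W\big]=0\ \text{ in }O,\qquad W=R\ \text{ on }\partial O.\tag{1}$$

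Let $K\ni0$ be a bounded connected Lipschitz open set. The *cell* of $\xi\in\delta\mathbb Z^d$ is $\xi+\delta K$, and $\Sigma^\delta$ is the set of points whose cell lies in $O$. A *trial* at $(\xi,u)$ starts at a point $x$ of the cell, drawn with density proportional to an *exploration density* $\rho(\cdot,u)$, and applies $u$ for a time $\tau$. If the trajectory stays in the cell and ends at $y$, the sample $(x,y)$ is *retained*. Otherwise only $x$ and the failure are recorded. Each trial uses fresh randomness. The duration in the time scale of the cell is

$$s=\tau/\delta^2 .$$

The functions $f,a,\rho$ are defined on $\mathbb R^d\times U$ and are unknown. We fix $\Lambda>1$ and assume that $a$ takes values in $\mathcal A=\{\Lambda^{-1}I\le a\le\Lambda I\}$. We also assume that $f$, its first derivatives, and the first two derivatives of $a$ and $\log\rho$ are bounded by $\Lambda$. The positive constants $c,C$ depend only on these fixed data.

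Munos and Bourgine [MB97] retain samples by this rule, with $\tau$ of order $\delta$. They insert the empirical mean and covariance in the Finite-Difference scheme of Kushner [Kus90], and state that the result converges to $V$. Their argument uses the moments of a free diffusion, whereas a retained trajectory is conditioned to stay in its cell.

*Section 2* gives the actual limit of their algorithm for every scaling of $\tau$. *Section 3* describes the cells that hide part of the diffusion matrix. In *section 4* we give a convergent algorithm and the number of samples required. The proofs are in *appendix A*.

## 2 The Finite Difference scheme and its true limit

From $m$ samples retained at $(\xi,u)$, the model of [MB97] is

$$\tilde f=\frac1m\sum_k\frac{y_k-x_k}{\tau},\qquad \tilde a=\frac1m\sum_k\frac{(y_k-x_k-\tau\tilde f)(y_k-x_k-\tau\tilde f)^\top}{\tau},\tag{2}$$

together with the mean $\tilde r$ of the $r(x_k,u)$. Let $\bar f,\bar a$ be the almost sure limits of (2) as $m\to\infty$.

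Start a Brownian motion with constant covariance $a$ uniformly in $K$, and let $D$ be its displacement at time $s$. Define

$$A_s(a)=\tfrac1s\,E\big[DD^\top\mid\text{no exit from }K\text{ before }s\big],\qquad A_0(a)=a.$$

With $(\operatorname{div}a)_i=\sum_j\partial_ja_{ij}$, define also

$$v=f-\frac{\operatorname{div}(\rho a)}{2\rho},\qquad\theta=a^{-1}v .\tag{3}$$

The field $v$ is Nelson's *current velocity* [Nel67].

**Theorem 1 (Einstein relation)** *There is $\delta_0>0$ such that for all $\delta\le\delta_0$ and all $\tau>0$, with $a$ and $\theta$ evaluated at $(\xi,u)$,*

$$|\bar a-A_s(a)|+|\bar f-A_s(a)\theta|\le\frac{C\delta}{1+s},\qquad \frac{cI}{1+s}\le A_s(a)\le\frac{CI}{1+s}.$$

*In particular $\bar a^{-1}\bar f=a^{-1}v+O(\delta)$, whatever the duration and the shape of the cell.*

To build the scheme, write $\tilde a=\sum_{e\in\mathcal D}w_e\,ee^\top$, with $w_e\ge0$ and $\mathcal D$ a fixed finite subset of $\mathbb Z^d\setminus\{0\}$. Give each move $\xi\to\xi\pm\delta e$ the rate $w_e/2\delta^2$, and add $\tilde f_i^\pm/\delta$ to the rate of $\xi\to\xi\pm\delta e_i$. Let $h$ be the inverse of the total rate, and let $p$ be the rates multiplied by $h$. The updating rule is

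$$V^\delta_{n+1}(\xi)=\max_u\Big[\gamma^{h}\sum_\zeta p(\xi,u,\zeta)V_n^\delta(\zeta)+h\,\tilde r\Big].\tag{4}$$

The *frontier* points, which are reached in one move from $\Sigma^\delta$ but lie outside it, carry values $R(\zeta)+O(\delta)$.

For diagonally dominant $\tilde a$, the weights $w_{e_i\pm e_j}=\tilde a_{ij}^\pm$ and $w_{e_i}=\tilde a_{ii}-\sum_{j\ne i}|\tilde a_{ij}|$ give the rule of [MB97]. In general, one finite set $\mathcal D$ serves all matrices whose condition number is below a given bound [MW53]. By theorem 1 we may therefore fix $\mathcal D$ so that, for small $\delta$, rule (4) is defined once enough samples have been retained.

From now on $\tau=\tau(\delta)\to0$ and $s\to s_0\in[0,\infty]$ as $\delta\downarrow0$.

**Theorem 2 (Limit of the algorithm)** *Suppose that every pair $(\xi,u)$ is tried, and every state updated, infinitely often. Let $\varepsilon>0$. For all small $\delta$, with probability 1:*

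1. *If $s_0<\infty$, then $\limsup_n\max_\xi|V_n^\delta(\xi)-W(\xi)|\le\varepsilon$, where $W$ solves (1) with $A=A_{s_0}(a)$ and $F=A_{s_0}(a)\theta$.*
2. *If $s_0=\infty$, the same holds at the states at distance at least $\varepsilon$ from $\partial O$, with $W(x)=\max_u r(x,u)/\beta$.*

So for $\tau$ of order $\delta$, the algorithm learns the value of standing still. Shorter pieces do not repair it. When $s_0=0$ the fraction of failed trials tends to zero, yet the learned drift is $v$ instead of $f$. If $\rho(\cdot,u)$ is a reversible equilibrium density, then $v=0$ however strong $f$ is.

**Remark 1** *Theorem 3 of [MB97] fails for every way of selecting samples allowed there, and not only for our trials. Its conditions give $|y_k-x_k|\le k_N\delta$ and $k_1\delta\le\tau_k\le k_2\delta$, hence $|\tilde f|\le M=k_N/k_1$ and $\tilde a=O(\delta)$. Take $O=(-1,1)$, one control, $f=1$, constant $a$, $r=0$ and $R=1$. Let $G(x)=\cosh(\kappa x)/\cosh\kappa$ with $\kappa=\beta/2M$. For small $\delta$ we have $\sum pG\le(1+\beta h)G\le\gamma^{-h}G$, and $G\ge1$ outside $O$. Thus $\limsup_nV_n^\delta(0)\le1/\cosh\kappa<1$ for every $a$, whereas $V(0)\to1$ as $a\to\infty$.*

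## 3 Blind cells

For a constant positive definite matrix $a$, let $\lambda_a$ be the first Dirichlet eigenvalue of $-\frac12a:D^2$ in $K$. Let $\varphi_a$ be the first eigenfunction, normalized as a probability density. For large $s$, the frequency of retention reveals $\lambda_a$, and the two ends of a retained piece are nearly independent draws from $\varphi_a$.

We say that $K$ is *blind* if two distinct matrices have the same pair $(\lambda_a,\varphi_a)$. We say that $K$ is a *product* if $K=K_1\times K_2$ in some linear coordinates, with both factors of positive dimension. A product is blind: all the matrices $c_1I\oplus c_2I$ have the same first eigenfunction, and the eigenvalue fixes only one linear combination of $c_1$ and $c_2$. Among convex cells this is the only obstruction.

**Theorem 3 (Rigidity)**

1. *Let $K$ be convex. Then $\varphi_{a_1}=\varphi_{a_2}$ if and only if $K$ is a direct sum of convex sets, one in each eigenspace of $a_2a_1^{-1}$. In particular, $K$ is blind if and only if it is a product.*
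2. *A cell with $\mathcal C^1$ boundary is never blind.*
3. *A planar cell is blind if and only if it is a parallelogram.*

Thus a cube is blind, but a ball, a hexagon, or a cube with one corner cut off is not. By the Rayleigh principle, part 1 also gives all equality cases of $\lambda_{a_1+a_2}\ge\lambda_{a_1}+\lambda_{a_2}$ on convex domains.

**Remark 2** *Convexity cannot be dropped in dimension 3. The function*
$$\varphi=\cos x\,\cos z\,\big[\cos y+\epsilon\sin x\,\sin z\,\cosh(\sqrt5\,y)\big]$$
*satisfies $\Delta\varphi=-3\varphi$ and $\varphi_{xx}=\varphi_{zz}$. For small $\epsilon\neq0$, its nodal domain around $0$ is a cube with two warped faces. This cell is blind, by the pair $I$ and $\operatorname{diag}(\frac32,1,\frac12)$. It is not a product, since the normals to a warped face span $\mathbb R^3$.*

## 4 A corrected reinforcement learning algorithm

Relation (3) reads $f=a\theta+\frac12a\nabla\log\rho+\frac12\operatorname{div}a$, and theorem 1 provides $\theta$. This suggests the following algorithm. At each point of a coarse sub-grid of $\Sigma^\delta$ of mesh $H$, and for each control, run trials until $m$ samples are retained. Let $m'$ be the number of trials used. Write $X=(x-\xi)/\delta$ and $Y=(y-\xi)/\delta$.

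- Set $\hat\theta=\tilde a^{-1}\tilde f$.

- Estimate $\nabla\log\rho$ by $\hat\ell=\delta^{-1}\Gamma_K^{-1}(\bar X-z_K)$. Here $\bar X$ is the mean starting point of the first $m$ trials, and $z_K,\Gamma_K$ are the mean and covariance of the uniform law on $K$.

- If $s_0=\infty$ and $K$ is not blind, set $\hat\lambda=s^{-1}\log(m'/m)$. Let $\hat a$ solve, by least squares over $\mathcal A$, the linear equations
$$\frac1m\sum_{k=1}^m\Big[\tfrac12\hat a:D^2g_j(Y_k)+\hat\lambda\,g_j(Y_k)\Big]=0,\tag{5}$$
for a fixed finite family $g_j\in\mathcal C_c^\infty(K)$. Section A.5 specifies this family and gives $\hat a$ in the other cases.

- Set $\hat f=\hat a\hat\theta+\frac12\hat a\hat\ell+\frac12\operatorname{div}_H\hat a$, where $\operatorname{div}_H$ uses difference quotients on the coarse grid. Give each state the model $(\hat f,\hat a)$ of a nearby coarse point, and iterate (4).

We compare this algorithm with all others. A *learner with budget* $N=N(\delta)$ knows $r$, $R$ and the fixed data. It chooses its trials adaptively and stops, at the latest, when $N$ samples have been retained in total. It is *consistent* if, for every problem satisfying our assumptions, the maximal error of its estimate of $V$ on $\Sigma^\delta$ tends to $0$ in probability. Put

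$$N_*=\frac1\tau+\frac1{\delta^2}.$$

**Theorem 4 (Number of samples)**

1. *Suppose that $K$ is not blind, or that $s_0<\infty$. A consistent learner exists if and only if $N/N_*\to\infty$.*
2. *Suppose that $K$ is blind, $s_0=\infty$, and $\Lambda$ is large enough (any $\Lambda>1$ for a cube). No learner is consistent if $N\le e^{cs}$. A consistent learner exists if $N\ge e^{Cs}$ and $N/N_*\to\infty$.*

*In both positive statements the learner is the algorithm above.*

For $\tau=\delta$ and a convex cell, the threshold is therefore $\exp(\Theta(1/\delta))$ if the cell is a product, and $\delta^{-2}$ otherwise.

**Remark 3** *The budget counts retained samples, as the averages of [MB97] do. For large $s$ each of them costs $e^{(\lambda_a+o(1))s}$ trials, whatever the cell. When $s$ is bounded this cost is bounded too, and a total observation time that tends to infinity arbitrarily slowly is enough.*

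## 5 Conclusion

Keeping only the trajectories that stay in their cell changes the control problem being solved, even when almost nothing is discarded. The bias obeys one law for all durations, and it can be removed. For long pieces, the price of removing it depends on whether the first eigenfunction of the cell determines the noise.

Recent guarantees for RL in diffusions [BKPY26, Mou26, YZYZ26] use transitions that are not selected by their outcome, as does the analysis of binned estimators in [CT20]. Killed diffusions have been used for inference in a fixed domain, for scalar parametric models [BD13] and from the places of killing [NS25]. It is known that midpoint averages along a stationary trajectory estimate the current velocity [FR20]; theorem 1 also covers conditioning on events of arbitrarily small probability. Faifman and Polterovich [FP26] prove strict log-convexity of the first eigenvalue along volume-preserving positive definite deformations. That property holds for all convex bodies, so it does not single out products. To our knowledge, theorems 1 to 4 are new. It would be interesting to classify the non-convex blind cells in dimension $d\ge3$.

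## A Appendix: proofs of the theorems

### A.1 A perturbation estimate uniform in the duration

Let $t=\min(s,1)$. Consider triples $\omega=(\alpha,b,\varrho)$ of bounded functions on $K$ (a symmetric matrix, a vector and a scalar), with

$$\|\omega\|=\|\alpha\|_\infty+\sqrt t\,\|b\|_\infty+\|\varrho\|_\infty .$$

Let $T_s$ be the Dirichlet semigroup of $\frac12\operatorname{div}(\alpha\nabla)+b\cdot\nabla$ on $L^2(K)$. Start the corresponding diffusion with density proportional to $\varrho$. Its probability of staying in $K$, and the conditional law of its two ends, are given by

$$\pi_\omega=\frac{\int\varrho\,T_s1}{\int\varrho},\qquad E_\omega[g_1(X)g_2(Y)]=\frac{\int\varrho\,g_1T_sg_2}{\int\varrho\,T_s1}.$$

Put $D=Y-X$, and $\omega_a=(a,0,1)$ for $a\in\mathcal A$.

**Lemma 1** *There is $\eta>0$ such that, for all $s>0$, $a\in\mathcal A$ and real $\omega,\tilde\omega$ within $\eta$ of $\omega_a$:*

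*(a) for a monomial $P$ of degree $j\le4$, $\ |E_\omega P(D)|\le Ct^{j/2}$ and $|(E_\omega-E_{\tilde\omega})P(D)|\le Ct^{j/2}\|\omega-\tilde\omega\|$;*

*(b) $|(E_\omega-E_{\tilde\omega})[g_1(X)g_2(Y)]|\le C\|g_1\|_\infty\|g_2\|_\infty\|\omega-\tilde\omega\|$;*

*(c) $|\log\pi_\omega+s\lambda_a|\le C(1+s\|\omega-\omega_a\|)$.*

*Proof.* Let $\omega$ range over a small *complex* ball around $\omega_a$. The forms
$$q(g_1,g_2)=\int\tfrac12\alpha\nabla g_1\cdot\nabla\bar g_2-(b\cdot\nabla g_1)\bar g_2$$
on $H^1_0(K)$ are closed, sectorial and affine in $\omega$. Hence $T_s$ is holomorphic in $\omega$ ([Kat76], VII-4.2 and IX-2.6).

We use the exponential weights of Davies [Dav89]. For $k\in\mathbb C^d$, the semigroup $e^{-k\cdot z}T_se^{k\cdot z}$ has quadratic form

$$\int\tfrac12\alpha(\nabla g+kg)\cdot(\nabla\bar g-k\bar g)-b\cdot(\nabla g+kg)\bar g .$$

By ellipticity and Young's inequality, its real part is at least $-C(|k|^2+\|b\|_\infty^2)\|g\|_2^2$. So

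$$\|e^{-k\cdot z}T_se^{k\cdot z}\|\le\exp\big(C(|k|^2+\|b\|_\infty^2)s\big).\tag{6}$$

For $s<1$ put $S=T_s$. For $s\ge1$, (6) and Cauchy's inequality give $\|T_1(\omega)-T_1(\omega_a)\|\le C\|\omega-\omega_a\|$. The top eigenvalue $e^{-\lambda_a}$ of the self-adjoint operator $T_1(\omega_a)$ is simple, with a gap that is uniform on $\mathcal A$. On a smaller ball, $T_1(\omega)$ thus has a simple dominant eigenvalue $\mu(\omega)$, which is holomorphic, and $\sup_n\|\mu^{-n}T_1^n\|\le C$. Put $S=\mu^{-\lfloor s\rfloor}T_s$. In both cases the function

$$M(\omega,k)=\int\varrho\,e^{-k\cdot z}\,S(e^{k\cdot z})\,dz$$

is holomorphic and bounded by $C$ for $|k|\le t^{-1/2}$, on a ball in $\omega$ whose radius does not depend on $s$ or $a$.

The spectral theorem gives $M(\omega_a,0)\ge e^{-\lambda_a}\|\varphi_a\|_2^{-2}\ge c$. By Cauchy's inequality, $|M(\omega,0)|\ge c/2$ on a smaller ball. There $M(\omega,k)/M(\omega,0)$ is bounded and holomorphic, and it equals $E_\omega e^{k\cdot D}$ for real $\omega$. Cauchy's inequalities in $k$ and $\omega$ give (a). The same argument for $\int\varrho\,g_1Sg_2/M(\omega,0)$ gives (b).

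Finally, $\pi_\omega$ is within constant factors of $1$ if $s<1$, and of $|\mu|^{\lfloor s\rfloor}$ otherwise. As $|\mu-e^{-\lambda_a}|\le C\|\omega-\omega_a\|$, this gives (c). ∎

### A.2 The Einstein relation

Let us prove theorem 1. Fix $(\xi,u)$, and let $a,\theta$ denote the values at $\xi$. In the variable $z=(x-\xi)/\delta$, a trial has duration $s$ and triple $\omega$ given by

$$\alpha(z)=a(\xi+\delta z),\qquad b(z)=\delta\,(f-\tfrac12\operatorname{div}a)(\xi+\delta z),\qquad\varrho(z)=\rho(\xi+\delta z)/\rho(\xi).$$

By (3), $b=\alpha\,[\delta\theta(\xi+\delta z)+\frac12\nabla\log\varrho]$. Let $\omega^0$ be obtained by replacing $\theta(\xi+\delta z)$ with the constant $\theta$. Then

$$\|\omega-\omega^0\|\le C\sqrt t\,\delta^2,\qquad\|\omega-\omega_a\|+\|\omega^0-\omega_a\|\le C\delta.\tag{7}$$

The diffusion of $\omega^0$ is reversible for the weight $\varrho\,e^{2\delta\theta\cdot z}$, and killing preserves reversibility. So under $E_{\omega^0}$ the density of $(X,Y)$ is $e^{\delta\theta\cdot(y-x)}$ times a symmetric function of $(x,y)$. This is a fluctuation relation (see [LS99]). Exchanging $x$ and $y$ gives the exact identity

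$$E_{\omega^0}[D]=E_{\omega^0}\big[D\tanh(\delta\theta\cdot D)\big].$$

By lemma 1(a), the right side is $\delta E_{\omega^0}[DD^\top]\theta+O(\delta^3t^2)$. From (7) and lemma 1(a) again,

$$E_\omega[D]=\delta sA_s(a)\theta+O(\delta^2t),\qquad\operatorname{Cov}_\omega(D)=sA_s(a)+O(\delta t).$$

Now $\bar f=E_\omega[D]/(\delta s)$, $\bar a=\operatorname{Cov}_\omega(D)/s$ and $t/s\le2/(1+s)$. This proves the first estimate.

By lemma 1(a), $(1+s)A_s(a)$ is Lipschitz in $a$, uniformly in $s$. For fixed $a$ it is continuous in $s$, and it is positive definite because $D$ has a density. As $s\to0$ it tends to $a$, since the probability of staying tends to 1. As $s\to\infty$, the eigenfunction expansion shows that it tends to twice the covariance matrix of $\varphi_a$. It is thus continuous and positive definite on the compact set $[0,\infty]\times\mathcal A$, which gives the second estimate. ∎

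### A.3 The limit of the scheme

**Lemma 2** *Let $F,A$ be bounded. Suppose that for each $\delta$, from some stage on, the models used in (4) are within $\epsilon_\delta$ of $(F,A,r)$ and $0<\inf h\le\sup h\le\epsilon_\delta$, where $\epsilon_\delta\to0$. Let $G$ be $\mathcal C^2$ near $\bar O$, with $G\ge R$ on $\partial O$, and let the left side of the equation in (1) be nonpositive on $O$ for $W=G$. Then $\limsup_n\max_\xi(V_n^\delta-G)\le o(1)$ as $\delta\downarrow0$. The symmetric statement holds for subsolutions.*

*Proof.* Since $\sum w_e\le\operatorname{tr}\tilde a$ is bounded, Taylor's formula gives, for any constant $\kappa>0$,

$$\gamma^h\sum p\,(G+\kappa)+h\tilde r=G+\kappa+h\big[-\beta G+r+F\cdot\nabla G+\tfrac12A:D^2G-\beta\kappa+o(1)\big].$$

For small $\delta$ this is at most $G+\kappa$ for every $u$, and the frontier values are at most $G+\kappa$ too. Hence $\max(V_n^\delta-G-\kappa)^+$ does not increase. It contracts by the factor $\gamma^{\inf h}<1$ each time all states have been updated, so it tends to 0. For a subsolution, use $G-\kappa$ and a maximizing control. ∎

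Suppose that $F,A$ are Lipschitz and $A$ is uniformly elliptic. On a bounded domain with the exterior ball property, (1) has a unique solution that is $\mathcal C^2$ inside and continuous up to the boundary [Saf89]. Let $W_\eta$ be this solution on the $\eta$-neighbourhood of $O$. For small $\eta$ these domains have exterior balls of a common radius, so the usual barriers give $\sup_{\partial O}|W_\eta-R|\to0$. By the maximum principle, $W_\eta\to W$ uniformly on $\bar O$. Lemma 2, applied to $W_\eta\pm\sup_{\partial O}|W_\eta-R|$, yields

$$\lim_{\delta\downarrow0}\ \limsup_n\ \max_\xi|V_n^\delta(\xi)-W(\xi)|=0.\tag{8}$$

Let us prove theorem 2. With probability 1, $(\tilde f,\tilde a)$ is eventually within $\delta/(1+s)$ of $(\bar f,\bar a)$ at every $(\xi,u)$. Theorem 1 then gives $c\delta^2\le h\le C(\delta^2+\tau)$. If $s_0<\infty$, the coefficients $A_{s_0}(a)$ and $A_{s_0}(a)\theta$ are Lipschitz by A.2, and (8) applies.

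If $s_0=\infty$, lemma 2 applies with $F=0$ and $A=0$. Any smooth $G\ge\max_ur/\beta$ with $G\ge R$ on $\partial O$ is then a supersolution. Such a $G$ can be chosen arbitrarily close to $\max_ur/\beta$ on a given compact subset of $O$. The same holds from below. ∎

### A.4 Rigidity of the first eigenfunction

Let us prove theorem 3. Suppose that $\varphi_{a_1}=\varphi_{a_2}=\varphi$ and that $a_2$ is not a multiple of $a_1$. Every blind cell has such a pair, because $\lambda_{\kappa a}=\kappa\lambda_a$. After a linear change of variables, $a_1=I$.

Let $\kappa$ be the least eigenvalue of $a_2$, let $B=a_2-\kappa I$, and let $\mathcal E$ be the range of $B$. Both $\mathcal E$ and $\mathcal E^\perp$ are nonzero. Write points as $(x,z)\in\mathcal E\times\mathcal E^\perp$. The function $\varphi$ is analytic in $K$, continuous on $\bar K$ and zero on $\partial K$. Subtracting its two equations gives

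$$-\tfrac12B:D_x^2\varphi=\mu\varphi,\qquad\mu=\lambda_{a_2}-\kappa\lambda_{a_1}.\tag{9}$$

**All slices have the same eigenvalue.** Let $K^z=\{x:(x,z)\in K\}$ be nonempty. For $g\in\mathcal C_c^\infty(K^z)$, (9) gives

$$\tfrac12\int B\nabla g\cdot\nabla g-\mu\int g^2=\tfrac12\int\varphi^2\,B\nabla(g/\varphi)\cdot\nabla(g/\varphi)\ge0 .$$

Conversely, $g=(\varphi(\cdot,z)-\epsilon)^+$ has compact support in $K^z$ and satisfies $\frac12\int B\nabla g\cdot\nabla g=\mu\int\varphi g$. Let $\epsilon\to0$. We find that $\varphi(\cdot,z)\in H_0^1(K^z)$ and that the first eigenvalue of $-\frac12B:D_x^2$ on $K^z$ is $\mu$, for every $z$. In particular $\mu>0$.

**Convex cells.** We use the Brunn-Minkowski inequality for the first Dirichlet eigenvalue [BL76], with its equality case [Col05]. For bounded convex open sets $\Omega_0,\Omega_1$,

$$\lambda\big(\tfrac12\Omega_0+\tfrac12\Omega_1\big)^{-1/2}\ge\tfrac12\lambda(\Omega_0)^{-1/2}+\tfrac12\lambda(\Omega_1)^{-1/2},$$

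with equality only if they are homothetic. It applies to $-\frac12B:D_x^2$ after a linear change of variables in $\mathcal E$.

By convexity, the Minkowski mean of two slices lies in the middle slice, so its eigenvalue is at least $\mu$. Equality therefore holds, and the two slices are homothetic. Having equal eigenvalues, they are translates.

Write $K^z=K_0+\ell(z)$ for $z$ in the projection $P$ of $K$. A bounded set contains no nontrivial translate of itself, so convexity of $K$ forces $\ell$ to be affine. After translating $K_0$, we have $\ell(z)=\Theta z$ with $\Theta$ linear. Simplicity of the first eigenvalue gives $\varphi=g(z)\varphi_0(w)$, where $w=x-\Theta z$ and $\varphi_0$ is the first eigenfunction on $K_0$. The equation for $a_1=I$ becomes

$$\frac{(I+\Theta\Theta^\top):D^2\varphi_0}{\varphi_0}(w)-2\,\nabla\log\varphi_0(w)\cdot\Theta\nabla\log g(z)+\frac{\Delta g}{g}(z)=-2\lambda_I .$$

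Taking a difference in $w$ and then in $z$, we obtain

$$\big(\nabla\log\varphi_0(w)-\nabla\log\varphi_0(\tilde w)\big)\cdot\Theta\big(\nabla\log g(z)-\nabla\log g(\tilde z)\big)=0 .$$

As $\varphi_0$ vanishes on $\partial K_0$, the function $\log\varphi_0(w)-p\cdot w$ has an interior maximum for every $p\in\mathcal E$. So $\nabla\log\varphi_0$ is onto. Likewise $g$ vanishes on $\partial P$, and $\nabla\log g$ is onto. Hence $\Theta=0$.

Thus $K=K_0\times P$, and $\varphi_0$ is the first eigenfunction on $K_0$ for both $I$ and $a_2|_{\mathcal E}$. Induction on the number of distinct eigenvalues of $a_2$ gives the stated decomposition. Conversely, on such a direct sum the product of the first eigenfunctions of the factors serves both matrices. This proves part 1.

**Cells of class $\mathcal C^1$.** Measure height along a unit vector $e\in\mathcal E^\perp$. At the highest points of $\bar K$ the outer normal $\nu$ equals $e$. So for some $\epsilon>0$ we have $\nu\cdot e>0$ at all boundary points whose height is within $2\epsilon$ of the maximum.

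Take a nonempty slice $K^z$ within $\epsilon$ of the maximal height. A point of its closure that moves a distance $\epsilon$ in the direction $-e$ is in $K$ immediately and cannot leave it. So $\overline{K^z}\subset K^{z-\epsilon e}$. The second slice then contains a strictly larger dilate of the first, and has a smaller eigenvalue. This contradiction proves part 2.

**Planar cells.** Apply the slice argument also to $\kappa'I-a_2$, where $\kappa'$ is the larger eigenvalue of $a_2$. After rescaling the axes, $\varphi_{xx}=\varphi_{zz}=-\varphi$. By analyticity,

$$\varphi=c_1\cos(x+z-p_1)+c_2\cos(x-z-p_2),\qquad c_1,c_2\ge0,$$

and $K$ is a component of the set where this function is positive. If $c_1\ne c_2$, these components are unbounded strips. So $c_1=c_2$, the function factorizes in $x$ and $z$, and $K$ is a square in these coordinates. This proves part 3. ∎

### A.5 Convergence of the corrected algorithm

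Let $N/N_*\to\infty$ and $m=\lceil\sqrt{NN_*}\rceil$, so that $m/N_*\to\infty$ and $N/m\to\infty$. All the estimates below are uniform in the problem and in $(\xi,u)$.

By lemma 1(a), the sampling errors of $(1+s)\tilde a$ and $(1+s)\tilde f$ are $O_P(m^{-1/2})$ and $O_P((m\delta^2t)^{-1/2})$. Since $1/(\delta^2t)\le N_*$, theorem 1 gives $\hat\theta-\theta\to0$ in probability. The starting point of a trial has mean $z_K+\delta\Gamma_K\nabla\log\rho+O(\delta^2)$, and $m\delta^2\to\infty$. So $\hat\ell-\nabla\log\rho\to0$ as well. It remains to estimate $a$.

**Case $s_0=0$.** Take for $\hat a$ the projection of $\tilde a$ on $\mathcal A$, and use theorem 1.

**Case $0<s_0<\infty$.** Let $(g_i)$ be bounded by 1 and have dense span in $L^2(K)$. Let $\hat a$ minimize over $B\in\mathcal A$

$$\sum_{i,j}2^{-i-j}\Big|\frac1m\sum_kg_i(X_k)g_j(Y_k)-E_{\omega_B}[g_i(X)g_j(Y)]\Big| .$$

By lemma 1(b), the value at $B=a$ tends to 0 in probability. The expectations are continuous in $(B,s)$. At $s_0$ they determine the self-adjoint operator $T_{s_0}$ up to a factor, hence $\frac12B:D^2$ up to an additive constant, hence $B$. Compactness gives $\hat a-a\to0$.

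**Case $s_0=\infty$, $K$ not blind.** Equations (5) are a version for killed processes of the moment conditions of [HS95]. Suppose that a symmetric $B\neq0$ satisfied $\int\varphi_a\,B:D^2g=0$ for all $g\in\mathcal C_c^\infty(K)$. Then $B:D^2\varphi_a=0$, so for small $\epsilon$ the matrices $a$ and $a+\epsilon B$ would share their first eigenpair. This is excluded. By compactness in $(a,B/|B|)$, there are finitely many $g_j$ such that

$$\sum_j\Big(\int\varphi_a\,B:D^2g_j\Big)^2\ge c|B|^2\quad\text{for all }a\in\mathcal A\text{ and all symmetric }B.\tag{10}$$

The number $m'$ is a sum of $m$ independent geometric variables, so $\pi_\omega m'/m\to1$ in probability. Lemma 1(c) gives $\hat\lambda-\lambda_a\to0$. By lemma 1(b) and the eigenfunction expansion, the empirical means in (5) approach integrals against $\varphi_a$. The matrix $a$ solves the limiting equations, and (10) gives $\hat a-a\to0$.

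**Case $s_0=\infty$, any $K$, $N\ge e^{Cs}$.** There is $M$ such that, for all $a\in\mathcal A$, no operator $B:D^2$ with symmetric $B\neq0$ annihilates every eigenfunction of $-\frac12a:D^2$ with eigenvalue below $M$. Otherwise, by compactness and continuity of spectral projections, some such operator would annihilate a complete orthonormal system, which is impossible.

Let $J_\omega=\varrho\,T_s/\int\varrho$. Its kernel is the sub-probability density of the retained pair in one trial. Let $Q$ be the projection on functions that are constant on cubes of side $\eta=e^{-(M+1)s}$. For $s\ge1$, both $J_\omega$ and its adjoint are uniformly bounded from $L^2$ to $H_0^1$. Poincaré's inequality therefore gives $\|J_\omega-QJ_\omega Q\|\le C\eta$.

The histogram of the first $m$ trials estimates $QJ_\omega Q$ with mean square Hilbert-Schmidt error at most $\eta^{-2d}/m$. As $m\ge\sqrt N$, this is at most $\eta^2$ if the constant $C$ in the budget is large. With probability tending to 1, the histogram is thus within $e^{-Ms}$ of $J_\omega$ in operator norm. Choose any problem satisfying our assumptions whose triple $\hat\omega$ fits it to that accuracy, and let $\hat a$ be its diffusion matrix at $\xi$. Then

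$$\|J_\omega-J_{\hat\omega}\|\le2e^{-Ms}.\tag{11}$$

Suppose that (11) holds along a sequence on which $a\to a_1$ and $\hat a\to a_2$. Take $\mu\in(0,M)$ outside both limiting spectra. Let $\Pi$ and $\hat\Pi$ be the spectral projections of $T_1(\omega)$ and $T_1(\hat\omega)$ for the part of the spectrum of modulus above $e^{-\mu}$. They converge in norm to the corresponding orthogonal projections $\Pi_1,\Pi_2$ for $a_1,a_2$.

For a unit vector $g\in\ker\hat\Pi$, (11) gives $\|T_s(\omega)g\|\le Ce^{-\mu s}$. On the other hand $\|T_s(\omega)g\|\ge ce^{-(\mu-\epsilon)s}\|\Pi g\|$ for some $\epsilon>0$. Hence $\Pi_1(1-\Pi_2)=0$, and by symmetry $\Pi_1=\Pi_2$. So $a_1$ and $a_2$ have the same eigenpairs below $M$, and the choice of $M$ gives $a_1=a_2$. Thus $\hat a-a\to0$.

**From the local estimates to $V$.** In every case there is $\epsilon_\delta\to0$ such that, at each $(\xi,u)$, the three errors are at most $\epsilon_\delta$ with probability at least $1-\epsilon_\delta$. Let $H\to0$ be a multiple of $\delta$ that decreases so slowly that

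$$\delta/H\to0,\qquad\epsilon_\delta H^{-d}\to0,\qquad mH^{-d}=o(N).$$

The budget is then respected, and with probability tending to 1 all the coarse points are accurate. On this event $\operatorname{div}_H\hat a-\operatorname{div}a=O(H+\epsilon_\delta/H)\to0$. As $\partial O$ is $\mathcal C^2$, every state is within $O(H)$ of a coarse point whose coarse neighbours lie in $\Sigma^\delta$. So $(\hat f,\hat a)\to(f,a)$ uniformly, and (8) proves the positive statements of theorem 4. ∎

### A.6 The lower bounds

Take $\rho=1$ and two distinct generators $L_1,L_2$ with constant coefficients that do not depend on $u$. Choose a smooth compactly supported $G$ with $L_1G\ne L_2G$ on $O$. Put $R=G$ and $r=\beta G-L_1G$. The value function equals $G$ for $L_1$ and differs from $G$ for $L_2$. A consistent learner would therefore distinguish the two problems with error probabilities tending to 0.

In the variables $X,Y$, the law of a trial does not depend on $(\xi,u)$. So the learner sees at most an i.i.d. sequence stopped at its $N$-th retained sample. The mean length of this sequence is $N/\pi$, where $\pi$ is the probability of retention.

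**Necessity of $N/N_*\to\infty$.** Take $a=I$ and $f=\pm e_1$. If $s<1$, Girsanov's formula bounds the relative entropy of one trial by $2\tau$, and $\pi\ge c$.

If $s\ge1$, the two densities of a retained pair have ratio $e^{2\delta(Y_1-X_1)}=1+O(\delta)$. From any starting point, the failure probabilities are at least $c$, and they differ by $O(\delta)$ times the probability of retention from that point. So the $\chi^2$ divergence of one trial, and hence its relative entropy, is at most $C\delta^2\pi$.

In both cases the entropy per trial is at most $C\pi/N_*$. By Wald's identity, that of the stopped sequence is at most $CN/N_*$. If this stays bounded along a sequence $\delta\downarrow0$, no test has both error probabilities tending to 0.

**Blind cells.** Take $f=0$ and $a_1\ne a_2$ in $\mathcal A$ with the same first eigenpair $(\lambda,\varphi)$. Let $\Gamma>0$ be the smaller of their spectral gaps. The leading terms of the two killed heat kernels coincide, so for $s\ge1$ the kernels differ by at most $Ce^{-(\lambda+\Gamma)s}$ in $L^2(K\times K)$. The laws of one trial, failures included, then differ by at most $Ce^{-(\lambda+\Gamma)s}$ in total variation, while $\pi\ge ce^{-\lambda s}$.

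Couple the two sequences trial by trial. They disagree by the time of the $N$-th retained sample with probability at most

$$\frac N\pi\,Ce^{-(\lambda+\Gamma)s}\le CNe^{-\Gamma s}.$$

This tends to 0 if $N\le e^{\Gamma s/2}$, which completes the proof of theorem 4. ∎
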